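# Sufficiently Long Widrow–Hoff Training Makes the "Brain-State-in-a-Box" Model an Energy Descent Algorithm

Claude

*Autonomous unpublished manuscript*

Golden's (1986) proof that the Brain-State-in-a-Box (BSB) model minimizes an energy function requires a symmetric matrix. The Widrow–Hoff rule used to train the model generally produces a symmetric matrix only in the limit. In this paper, the model is studied after finite training, from zero weights, on $p$ linearly independent hypercube vertices. Let $\mu$ be the least eigenvalue of their correlation matrix. Once the weight matrix is closer than $(\mu/p)^{p/2}$ to its limit, the model is shown to descend a piecewise quadratic energy. Every trajectory then reaches an equilibrium in finitely many iterations, whatever the step size and the number of neurons. In the worst case the tolerance must be exponentially small in $p$. For arbitrarily large $p$, well-conditioned stimulus sets are constructed for which an open set of states still oscillates after a number of training epochs proportional to $p$, while more than $8p\ln 2p$ epochs guarantee convergence.

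## THE BSB MODEL AND ITS LEARNING RULE

The BSB model (Anderson, Silverstein, Ritz, & Jones, 1977) categorizes a pattern of activity over $N$ neurons by positive feedback. With the maximum firing rate taken as the unit, its state lies in $[-1,1]^N$ and evolves according to

$$X_{k+1}=S(X_k+\gamma AX_k),\tag{1}$$

where $\gamma>0$ and $S$ truncates each coordinate to $[-1,1]$. The number $(AX)(i)$ will be called the *field* of neuron $i$. A state is an equilibrium exactly when each neuron with a nonzero field is saturated at the sign of that field. The *reaction time* is the first $k$, if any, for which $X_{k+1}=X_k$.

The matrix is learned from stimuli $C_1,\dots,C_p\in\{-1,1\}^N$, assumed throughout to be linearly independent. Initially $A=0$. When $C_j$ is presented, the Widrow–Hoff rule makes the replacement

$$A\leftarrow A+(\eta/N)(C_j-AC_j)C_j^T,\tag{2}$$

with a fixed learning rate $0<\eta<2$. An *epoch* is one presentation of $C_1,\dots,C_p$ in that order.

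Let $C$ be the matrix whose columns are the stimuli, $\Gamma=C^TC/N$ their correlation matrix, and $P$ the orthogonal projection onto their span. Rule (2) multiplies $I-A$ on the right by $T_j=I-\eta C_jC_j^T/N$. After $n$ epochs, therefore,

$$I-A=(T_1T_2\cdots T_p)^n.\tag{3}$$

Under any order of presentation $A=PAP$. If each stimulus recurs infinitely often, then $A\to P$, since the products of the $T_j$ converge to the projection onto their common fixed space (Amemiya & Ando, 1965).

The limit is symmetric, but the learned matrices need not be. Take $\eta=1$ and three stimuli whose correlation matrix $G$ has all off-diagonal entries equal to $1/2$. On the coefficients of $\sum y(j)C_j$, the factor $T_j$ replaces $y(j)$ by $-\frac12\sum_{l\ne j}y(l)$. Thus $T_1T_2T_3$ acts by

$$Q=\frac18\begin{pmatrix}3&1&0\\-2&2&0\\-4&-4&0\end{pmatrix}.$$

The range of $Q$ is the plane $(Gy)(1)=0$. On this plane $Q$ has eigenvalues $(5\pm i\sqrt7)/16$, and $(8Q)^2=5(8Q)-8I$. Consequently, on this plane,

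$$Q^n=8^{1-n}j_nQ+(\text{a real scalar})\,I,\qquad j_0=0,\quad j_1=1,\quad j_{n+1}=5j_n-8j_{n-1}.\tag{4}$$

Since $j_n$ is odd for $n\ge1$, the matrix $A$ has nonreal eigenvalues after every epoch.

The question considered here is whether a finitely trained network must nevertheless come to categorize every input, and how much training this requires.

## Golden's Analysis

Golden (1986) showed that $-\frac12X^TAX$ decreases along (1) if $A$ is symmetric and either $A$ is positive semidefinite or $\gamma<2/|\lambda_{\min}|$. He concluded that trajectories approach the set of equilibria. His Lemma 2, which does not depend on symmetry, says that $d_k=X_{k+1}-X_k$ satisfies

$$d_k(i)=\gamma\,\alpha(i,k)\,(AX_k)(i),\qquad 0\le\alpha(i,k)\le1.\tag{5}$$

Three obstacles prevent this analysis and its successors from settling the question. First, the energy argument extends to matrices made symmetric by a positive rescaling of their rows, but such matrices have real eigenvalues. Second, the results of Greenberg (1988) and of Hui and Żak (1992) that allow asymmetry concern the stability of corners, and stable corners can coexist with oscillations. Third, nearness to a symmetric matrix is insufficient. Small asymmetries can be absorbed in two-state networks, where every change of state is large (Xu, Hu, & Kwong, 1996), but analog networks can oscillate arbitrarily close to symmetry (Di Marco, Forti, & Tesi, 2000). This happens even near $P$. If $O$ is a small rotation of a plane in the null space of $P$, then $A=P+(O-I)/\gamma$ rotates small vectors of that plane forever.

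The proof below therefore uses the identity $A=PAP$ as well as nearness to $P$. The closest earlier idea comes from the theory of reflected processes, where Dupuis and Ishii (1991) used convex bodies that are flat in prescribed directions near prescribed hyperplanes. Lemma 1 constructs a body of that kind with an explicit tolerance. Lemma 2 turns it into a strict Liapunov function.

## A Liapunov Function for the Asymmetric Model

Vector norms are Euclidean and matrix norms are spectral. Let $U$ be an $N\times r$ matrix of rank $r\ge1$ with rows $u_i$, and let $\mathcal U$ consist of its nonzero rows scaled to unit length. A *flat* is a subspace spanned by a subset of $\mathcal U$.

For a flat $L$, let $P_L$ be the orthogonal projection onto $L$. Let $v(L)$ be the least volume of a parallelepiped whose edges are a basis of $L$ chosen from $\mathcal U$. Put $v(\{0\})=1$ and $v=v(\mathbb R^r)$. Appending $u\in\mathcal U\setminus L$ to a minimizing basis gives

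$$v(L+\mathbb Ru)\le \operatorname{dist}(u,L)\,v(L).\tag{6}$$

In particular, $v\le v(L)\le1$. The matrices to be considered satisfy

$$A=UBU^T,\qquad \|B-I\|<v/r,\tag{7}$$

where $B$ need not be symmetric. The case $B=I$ gives every nonzero symmetric positive semidefinite matrix.

Fix $\epsilon$ with $\|B-I\|<\epsilon<v/r$, and define

$$\rho_L=\frac{\epsilon\dim L}{v(L)}<1,\qquad F_L(z)=\frac{\operatorname{dist}(z,L)^2}{1-\rho_L^2}.$$

The derivative in the direction $u$ is denoted by $\partial_u$.

**LEMMA 1.** *Let $z\neq0$, and suppose that $L$ maximizes $F_L(z)$ among all flats. If $u\in\mathcal U\setminus L$, then $\partial_uF_L(z)$ and $u\cdot Bz$ are nonzero and have the same sign.*

*Proof.* Take $|z|=1$. Since $F_L(z)\ge F_{\{0\}}(z)=1$, we have $|P_Lz|\le\rho_L$. Put $u^\perp=u-P_Lu$, $h=|u^\perp|$, and $L'=L+\mathbb Ru$. By (6),

$$h\rho_{L'}\ge\frac{\epsilon(\dim L+1)}{v(L)}\ge\rho_L+\epsilon.$$

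By maximality,

$$\frac{(u^\perp\cdot z)^2}{h^2}=(1-\rho_L^2)F_L(z)-(1-\rho_{L'}^2)F_{L'}(z)\ge(\rho_{L'}^2-\rho_L^2)F_L(z)\ge\rho_{L'}^2-\rho_L^2.$$

Hence

$$(u^\perp\cdot z)^2\ge(\rho_L+\epsilon)^2-h^2\rho_L^2\ge\left(\sqrt{1-h^2}\,\rho_L+\epsilon\right)^2.$$

On the other hand,

$$|u\cdot Bz-u^\perp\cdot z|\le|P_Lu|\,|P_Lz|+\|B-I\|<\sqrt{1-h^2}\,\rho_L+\epsilon.$$

Thus $u\cdot Bz$ has the sign of $u^\perp\cdot z\neq0$. So does $\partial_uF_L(z)=2u^\perp\cdot z/(1-\rho_L^2)$. Q.E.D.

A member of a finite family of functions will be called *active* at $z$ if it attains the maximum of the family there.

**LEMMA 2.** *If $\|B-I\|<v/r$, there are constants $0<b_1\le b_2$ and a finite family of positive definite quadratic forms on $\mathbb R^r$ with the following property. Whenever $q$ is active at $z$ and $u\in\mathcal U$,*

$$\partial_uq(z)=\beta\,(u\cdot Bz)\quad\text{for some }\beta\in[b_1,b_2].\tag{8}$$

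*Proof.* The proof is by induction on $r$, with the zero form assigned to the zero space. For a nonzero proper flat $L$, let $B_L$ be the restriction of $P_LB$ to $L$. Then

$$\|B_L-I\|<v/r\le v(L)/\dim L.$$

Thus $B_L$ is invertible, and induction supplies a family $\mathcal F_L$ for $B_L$ and $\mathcal U\cap L$. Put $W_L=B_L^{-1}P_LB$, and $W_{\{0\}}=0$. For $u\in L$,

$$W_Lu=u,\qquad u\cdot B_LW_Lz=u\cdot Bz.\tag{9}$$

For $\tau>0$, consider all the forms

$$q(z)=F_L(z)+\tau f(W_Lz),\qquad L\ne\mathbb R^r,\quad f\in\mathcal F_L.$$

They are positive definite, because $F_L$ vanishes only on $L$, where $W_L$ is the identity. Suppose that $q$ is active at $z$. By homogeneity it suffices to consider $|z|=1$.

Case 1: $u\in L$. The form $f$ is active in $\mathcal F_L$ at $W_Lz$, and $\partial_uF_L=0$. Induction and (9) give (8), with the constants for $L$ multiplied by $\tau$.

Case 2: $u\notin L$. For all sufficiently small $\tau$, the product $\partial_uq(z)\,(u\cdot Bz)$ is positive for every such $q,z,u$. Otherwise, along a sequence $\tau\to0$, one could fix $L,f,u$ and let the offending vectors converge to a unit vector $z_0$. Then $L$ would maximize $F_L(z_0)$ while $\partial_uF_L(z_0)\,(u\cdot Bz_0)\le0$, contrary to Lemma 1.

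Fix such a $\tau$. In Case 2, the ratio $\partial_uq(z)/(u\cdot Bz)$ is continuous and positive on the compact set of unit vectors at which $q$ is active. Since there are finitely many $q$ and $u$, constants $b_1,b_2$ can be chosen to cover both cases. Q.E.D.

Let $V$ be the maximum of these forms, and define the concave, piecewise quadratic energy

$$E(X)=-V(U^TX).$$

**Asymmetric Energy Minimization Theorem.** If $A$ satisfies (7), then

(i) the gradient $g$ at $X$ of any quadratic piece of $E$ that is active there satisfies $g(i)=-\beta_i(AX)(i)$, with $b_1\le\beta_i\le b_2$;

(ii) for every $\gamma>0$, $\;E(X_{k+1})\le E(X_k)-(b_1/\gamma)|X_{k+1}-X_k|^2$.

*Proof.* If $z=U^TX$, then $(AX)(i)=u_i\cdot Bz$, so (i) follows from (8). Now let $z\in\mathbb R^r$ be arbitrary, and let $d$ satisfy $d(i)(u_i\cdot Bz)\ge0$ for all $i$. The convexity of a form active at $z$ gives

$$V(z+U^Td)\ge V(z)+b_1\sum_i d(i)(u_i\cdot Bz).\tag{10}$$

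By (5), $d_k(i)(AX_k)(i)\ge d_k(i)^2/\gamma$. This proves (ii). Q.E.D.

The model thus follows the negative gradient of an active piece of $E$, with a positive rescaling at each neuron. A single quadratic $-\frac12X^THX$ cannot in general replace $E$. Property (i) would make each row of the symmetric matrix $H$ a positive multiple of the corresponding row of $A$, which is impossible when $A$ has nonreal eigenvalues.

Inequality (10) also yields more than an approach to the set of equilibria.

**Finite Reaction Time Theorem.** If $A$ satisfies (7), then for every $\gamma>0$, every trajectory of (1) reaches an equilibrium in finitely many iterations.

*Proof.* Since $E$ is bounded on the hypercube, (ii) implies $d_k\to0$. Every limit point of the trajectory is therefore an equilibrium.

The vector $U^TX$ takes only finitely many values at equilibria. Indeed, suppose two equilibria have the same saturated neurons with the same signs, and let $L$ be spanned by the rows of the unsaturated neurons. The difference $w$ of their images lies in $L$. Since the unsaturated fields vanish, $Bw\perp L$. Thus $w\cdot Bw=0$, and $\|B-I\|<1$ forces $w=0$.

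The bounded sequence $z_k=U^TX_k$ consequently has finitely many limit points. Its increments tend to zero, so it converges to some $z^*$.

Each neuron with $u_i\cdot Bz^*\ne0$ eventually has a field of fixed sign bounded away from zero. From some time $k_0$ onward, all these neurons are saturated and motionless. Every other neuron has field $u_i\cdot B(z_k-z^*)$. Hence (10) applies at the point $z_k-z^*$, and $V(z_k-z^*)$ is nondecreasing for $k\ge k_0$.

This nonnegative sequence tends to zero, so $z_{k_0}=z^*$. The remaining fields then vanish, and $X_{k_0+1}=X_{k_0}$. Q.E.D.

These results may now be applied to the learning rule. Let $\mu$ be the least eigenvalue of $\Gamma$, and let $\ell$ be the norm of its strictly upper triangular part.

**Widrow–Hoff Training Theorem.** Let $A$ be learned by (2), from zero weights, on $p$ linearly independent hypercube vertices presented in any order. If

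$$\|A-P\|<(\mu/p)^{p/2},\tag{11}$$

then the conclusions of the two preceding theorems hold. For training by epochs, (11) holds whenever

$$n>\frac{(1+\eta\ell)^2}{\eta(2-\eta)\mu}\;p\ln\frac p\mu.\tag{12}$$

*Proof.* Take

$$U=C\Gamma^{-1/2}/\sqrt N,\qquad B=U^TAU.\tag{13}$$

The columns of $U$ are orthonormal and $A=PAP$. Therefore $A=UBU^T$ and $\|B-I\|=\|A-P\|$.

Each row of $C\Gamma^{-1/2}$ has length at most $\sqrt{p/\mu}$. A nonsingular $p\times p$ matrix of signs has determinant at least $2^{p-1}$ in magnitude, and $\det\Gamma\le1$. It follows that

$$v\ge2^{p-1}(\mu/p)^{p/2}\ge p\,(\mu/p)^{p/2},$$

so (11) implies (7).

The remaining step is a standard estimate for relaxation methods (cf. Oswald, 1994). Put $\hat C_j=C_j/\sqrt N$, and apply $T_p,\dots,T_1$ successively to a vector $x$ in the span of the stimuli. Let $r_j$ be the inner product of $\hat C_j$ with the current vector just before $T_j$ is applied. The squared norm falls in total by $\eta(2-\eta)\sum r_j^2$, and

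$$\hat C_j\cdot x=r_j+\eta\sum_{l>j}\Gamma_{jl}r_l.$$

Thus $\mu|x|^2\le\sum(\hat C_j\cdot x)^2\le(1+\eta\ell)^2\sum r_j^2$. By (3),

$$\|A-P\|^2\le\left(1-\frac{\eta(2-\eta)\mu}{(1+\eta\ell)^2}\right)^n,$$

and (12) implies (11). Q.E.D.

## Geometric Interpretation

The set $\max_LF_L\le1$ is the unit ball trimmed by one cylinder for each nonzero proper flat. Near the hyperplane orthogonal to $u_i$, its surface is parallel to $u_i$. Only near this hyperplane can a small asymmetry reverse the field of neuron $i$, and there the neuron moves along the surface. The terms multiplied by $\tau$ in Lemma 2 bend these flat parts so that such motion also lowers the energy.

The tolerance $v/r$ cannot be multiplied by any universal constant greater than one. Let $r=2$, and let the $u_i$ be unit vectors at angles $i\pi/N$. The hypercube maps under $U^T$ onto a regular $2N$-gon, and $v/r=\frac12\sin(\pi/N)$. Let $B$ be $\cos\theta$ times the rotation through $\theta$, so that $\|B-I\|=\sin\theta$.

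If $\theta$ slightly exceeds $\pi/2N$, then $B$ sends each vertex of the polygon into the interior of the normal cone of the next vertex. For large $\gamma$, the network therefore cycles through $2N$ corners. The ratio of $\sin(\pi/2N)$ to $\frac12\sin(\pi/N)$ tends to one.

## Some Results Regarding the Amount of Training

Condition (11) demands far more accuracy than is needed to store the stimuli. It will now be shown that exponential accuracy can really be necessary. Asymmetric connections are known to drive activity around a ring of nearly stable states (Zhang, 1996). The construction below conceals such a ring, with exponentially fine resolution, among binary stimuli. The first lemma supplies the resolution.

**LEMMA 3.** *Let $D\ge3$ and $J\ge1$ be integers. Let the vector $a$ consist of $J$ blocks of length $2D$, the entries of block $j=0,\dots,J-1$ being $2^j$. If $m$ is an integer with $|m|\sqrt{2D}/|a|\le D-3$, there is a random sign vector $\xi$, with rational probabilities, such that*

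$$a\cdot\xi=2m,\qquad \mathbb E\xi=\frac{2ma}{|a|^2},\qquad \mathbb E\big((\xi-\mathbb E\xi)\cdot y\big)^4\le c_1D|y|^4\quad\text{for all }y,$$

*where $c_1$ is an absolute constant.*

*Proof.* Put $\bar g_j=2Dm2^j/|a|^2$ and $\tau_j=\sum_{l\ge j}2^{l-j}\bar g_l$. Then $|\bar g_j|\le D-3$, $\tau_0=m$, and $\tau_J=0$. Round the $\tau_j$ independently to adjacent integers $\hat\tau_j$, preserving their means, and put $g_j=\hat\tau_j-2\hat\tau_{j+1}$. Then

$$\mathbb Eg_j=\bar g_j,\qquad |g_j|\le D,\qquad \sum_j2^jg_j=m.$$

Fill block $j$ with $D+g_j$ plus signs and $D-g_j$ minus signs, in independent uniformly random orders. This gives the first two assertions.

Let $y$ be a unit vector with blocks $y_j$ and block means $\bar y_j$. Then

$$(\xi-\mathbb E\xi)\cdot y=\sum_j\xi_j\cdot(y_j-\bar y_j\mathbf 1)+2\sum_{j=1}^{J-1}(\hat\tau_j-\tau_j)(\bar y_j-2\bar y_{j-1}).$$

Given the $g_j$, the terms of the first sum are independent, centered, and bounded by $\sqrt{2D}$. Their variances are at most $2|y_j|^2$, since by exchangeability the second moment matrix of $\xi_j$ acts on $\mathbf 1^\perp$ as a scalar at most $2D/(2D-1)$. The second sum combines independent centered variables bounded by one, with a coefficient vector of length at most $6/\sqrt{2D}$.

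For independent centered variables,

$$\mathbb E\Big(\sum Z_j\Big)^4\le3\Big(\sum\mathbb EZ_j^2\Big)^2+\sum\mathbb EZ_j^4.$$

The two sums therefore have fourth moments bounded by $12+4D$ and by an absolute constant, respectively. Q.E.D.

For the next lemma, consider a finite population of neurons, each with a row vector $w$ and a state $x\in[-1,1]$. With expectations taken over a uniformly chosen neuron, the dynamics are

$$z=\mathbb E[wx],\qquad t=w\cdot Bz,\qquad x'=S(x+\gamma t).\tag{14}$$

**LEMMA 4.** *Suppose the random neuron can be coupled with a uniformly distributed unit vector $e$ in a plane $\Pi$ so that $w=s+\zeta$, where*

(a) *$s\in\Pi$ is a function of $e$, and $|s-e|\le\delta$;*

(b) *$\zeta\perp\Pi$, $\mathbb E[\zeta\mid e]=0$, and $\mathbb E[(\zeta\cdot y)^4\mid e]\le\sigma^4|y|^4$ for all $y$.*

*Suppose also that $B\Pi\subset\Pi$, that $\operatorname{dist}(Bf,\mathbb Rf)\ge32\delta>0$ for every unit $f\in\Pi$, and that $\delta$, $\sigma$, and $\|B-I\|$ are at most $2^{-12}$. Then, for every $\gamma>0$, the set $|z|\ge1/4$ is invariant under (14) and contains no equilibrium. It contains a state whose successor has $|z'|>1/4$.*

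*Proof.* Put $y=Bz$ and $\epsilon=\|B-I\|$. Subscripts $\parallel$ and $\perp$ denote components along and orthogonal to $\Pi$. By (b), $|z_\perp|\le\sigma$. For $|z|\ge1/4$, this bound and the invariance of $\Pi$ give

$$|y_\parallel|\ge0.99|z|\ge1/5,\qquad |y_\perp|\le2|z_\perp|.$$

*Absence of equilibria.* Suppose such a state is an equilibrium. Put

$$f=y_\parallel/|y_\parallel|,\qquad g=e\cdot f,\qquad \chi=\delta+10\sigma|z_\perp|.$$

Given $e$, the difference $t/|y_\parallel|-g$ has $L^4$ norm at most $\chi$. On the event $\Omega=\{x\ne\operatorname{sgn}g\}$, this difference must have magnitude at least $|g|$. Since $\Pr(|g|\le h)=(2/\pi)\arcsin h\le h$ for $0\le h\le1$, Markov's inequality gives

$$\Pr(\Omega)\le\mathbb E\sqrt{\Pr(\Omega\mid e)}\le\int_0^1\min(1,\chi^2/h^2)\,dh\le2\chi.$$

By (b), $z_\perp=\mathbb E[\zeta(x-\operatorname{sgn}g)]$. The conditional Cauchy–Schwarz inequality now gives $|z_\perp|\le4\sigma\chi$. Hence $\chi\le\delta+40\sigma^2\chi$, so $\chi\le2\delta$. Since $\mathbb E[e\operatorname{sgn}g]=(2/\pi)f$,

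$$|z-(2/\pi)f|\le|z_\perp|+\delta+2\Pr(\Omega)\le10\delta.$$

Apply $B$ and project onto $\Pi$. Since $y_\parallel\in\mathbb Rf$, the result is $\operatorname{dist}(Bf,\mathbb Rf)\le10\pi\delta<32\delta$, a contradiction.

*Invariance.* Put $d=x'-x$. Since $td\ge0$, we have $y\cdot z'\ge y\cdot z$, and hence $|z'|\ge|z|(1-\epsilon)/(1+\epsilon)$. Thus $|z|\ge1/3$ implies $|z'|>1/4$. Such states exist, since for a unit $f\in\Pi$ the choice $x=\operatorname{sgn}(w\cdot f)$ gives $z\cdot f\ge\mathbb E|s\cdot f|\ge2/\pi-\delta$.

It remains to consider $1/4\le|z|\le1/3$. Put $\omega=1-x\operatorname{sgn}t\in[0,2]$, so that $|d|=\min(\gamma|t|,\omega)$. By Jensen's inequality,

$$\mathbb E[|t|\omega]=\mathbb E|t|-y\cdot z\ge(2/\pi-\delta)|y_\parallel|-0.34|z|\ge1/16.$$

Also,

$$|t|\min(|t|,\omega)\ge|t|\omega/32-1/1024.$$

This is immediate if $|t|\ge\omega$, and otherwise follows from $(|t|-1/32)^2\ge0$. With $\gamma_1=\min(\gamma,1)$, we obtain $\mathbb E|td|\ge\gamma_1/1024$.

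Let $\psi=w\cdot(y-z)$, so that $\mathbb E\psi^2\le\epsilon^2$. Separating the cases $|t|\ge2|\psi|$ and $|t|<2|\psi|$ gives

$$|\psi d|\le\tfrac12|td|+2\min(\gamma\psi^2,|\psi|).$$

Therefore

$$z\cdot(z'-z)=\mathbb E[(t-\psi)d]\ge\gamma_1(1/2048-2\epsilon)\ge0,$$

and $|z'|\ge|z|$. Q.E.D.

**Persistent Oscillation Theorem.** There are absolute constants $c>0$ and $n_0$ with the following property. For arbitrarily large $p$, there exist $N$ and $p$ linearly independent vertices of $[-1,1]^N$, with $\mu=1/2$ and $\ell\le1$, such that after any number $n$ of epochs with $\eta=1$ and $n_0\le n\le cp$, and for every $\gamma>0$,

(i) $\|A-P\|\le2^{-n}$, and every stimulus is an attracting equilibrium;

(ii) the trajectories from a nonempty open set of initial states eventually remain at a positive distance from the set of equilibria.

*Proof.* Let $K$ be a large integer constant, chosen below. Put $D=9K^2$, $M=2DJ$, and $p=3M+4$, with $J$ large. Let $a\in\mathbb R^M$ be as in Lemma 3. The stimuli will consist of four auxiliary vectors and $M$ triples. They are specified by a distribution for a row $(b,u)$ of $C$, where $b\in\{-1,1\}^4$ and $u$ is an $M\times3$ array of signs.

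*The ring.* Let $\Pi_0=G^{-1/2}\{m\in\mathbb R^3:m(1)=0\}$, and divide its unit circle into $2^J$ equal arcs. For $e$ in the arc with midpoint $e_0$, obtain an integer vector $m$ by rounding $K|a|G^{1/2}e_0/2$. Its first coordinate is zero. Since $|a|\ge2^J$ and the eigenvalues of $G$ are $1/2$ and $2$,

$$\left|\frac{2G^{-1/2}m}{K|a|}-e\right|\le\delta:=6\cdot2^{-J}.\tag{15}$$

For $\delta\le1$ this implies $|m|\sqrt{2D}/|a|\le6K^2\le D-3$, so Lemma 3 applies to each coordinate of $m$. Choose $e$ uniformly, and then draw the three columns of $u$ independently from that lemma. Call the resulting distribution of arrays $\nu$.

*The stimuli.* Let $\nu_0$ be the distribution under which the $M$ triples are independent, each constant triple having probability $5/16$ and each other triple probability $1/16$. Its correlation matrix is $I_M\otimes G$. Every array has probability at least $\kappa=16^{-M}$.

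Let $\Sigma$ be the sum of the entries of $b$. Give $b$ the distribution, invariant under permutations and overall change of sign, for which

$$\Pr(\Sigma=0)=\kappa,\qquad \Pr(|\Sigma|=4)=\kappa/3,\qquad \Pr(|\Sigma|=2)=1-4\kappa/3.$$

Then $\mathbb E\Sigma^2=4$, so $\mathbb E[bb^T]=I_4$. Given $b$, draw $u$ from $\nu$ if $\Sigma=0$, and from $(\nu_0-\kappa\nu)/(1-\kappa)$ otherwise. The marginal distribution of $u$ is $\nu_0$. Within each of the two cases, $b$ is centered and independent of $u$.

All probabilities are rational, so they are the exact row frequencies of some matrix $C$. Its correlation matrix is

$$\Gamma=I_4\oplus(I_M\otimes G),$$

which has $\mu=1/2$ and $\ell\le1$.

*The learned matrix.* Different groups of stimuli are orthogonal. With $R=G^{1/2}QG^{-1/2}$, the matrix in (13) after $n\ge1$ epochs is therefore

$$B=I_4\oplus\big(I_M\otimes(I-R^n)\big).$$

The spectral radius of $Q$ is $8^{-1/2}$. Choose $n_0\ge12$ so that, for all $n\ge n_0$, we have $\|R^n\|\le2^{-n}$ and every column of $Q^n$ has absolute sum less than one. Then each coordinate of $C_j-AC_j$ has magnitude less than one. Hence $AC_j$ has the signs of $C_j$, and a neighborhood of $C_j$ is mapped to $C_j$ in one iteration. This proves (i).

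*The reduced dynamics.* Call a neuron *free* if $\Sigma=0$ and *pinned* otherwise. Set each pinned neuron to $\operatorname{sgn}\Sigma$. Put $w=K^{-1}\Gamma^{-1/2}(b,u)$, and let $z$ be the mean of $wx$ over the free neurons. Since $\mathbb E[b\operatorname{sgn}\Sigma]=\frac14\mathbb E|\Sigma|\,\mathbf1$ and $\mathbb E[u\operatorname{sgn}\Sigma]=0$, the field of any neuron is

$$\tfrac14(\mathbb E|\Sigma|)\,\Sigma+\kappa K^2\,w\cdot Bz.$$

For a pinned neuron, the first term has magnitude at least $1/2$. Since $|Kw|^2\le2p$ for every neuron, the second has magnitude at most $4p\kappa<1/2$. The pinned neurons therefore remain saturated, and the free neurons obey (14) with step size $\gamma\kappa K^2$.

*Application of Lemma 4.* Identify $\Pi_0$ with the plane $\Pi=(a/|a|)\otimes\Pi_0$. For a free neuron put $s=\mathbb E[w\mid e]$ and $\zeta=w-s$. Condition (a) is (15). Each column of $u-\mathbb E[u\mid e]$ is orthogonal to $a$, so $\zeta\perp\Pi$. Lemma 3 and $|b|=2$ give (b) with

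$$\sigma=O(D^{1/4}/K)=O(K^{-1/2}),$$

uniformly in $J$. Fix $K$ so that $\sigma\le2^{-12}$.

The plane $\Pi_0$ is the range of $R$, so $B\Pi\subset\Pi$. Since $R$ has no real eigenvector in $\Pi_0$, there is an absolute $c_2>0$ such that $\operatorname{dist}(Rf,\mathbb Rf)\ge c_2$ for every unit $f$ there. By (4) and the oddness of $j_n$,

$$\operatorname{dist}(Bf,\mathbb Rf)=8^{1-n}|j_n|\operatorname{dist}(Rf,\mathbb Rf)\ge c_28^{1-n}.$$

For large $J$, this exceeds $32\delta$ whenever $n\le J/4$. Since $p\le7DJ$, Lemma 4 applies for $n_0\le n\le cp$ with $c=1/(28D)$.

The states with the pinned neurons at their assigned values and $|z|\ge1/4$ thus form a compact invariant set without equilibria. It lies at a positive distance from the compact set of equilibria. One of its states has $|z'|>1/4$, and the fields of the pinned neurons point strictly outward there. By continuity, a whole neighborhood of that state is mapped into the invariant set. This proves (ii). Q.E.D.

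For $\eta=1$, $\mu\ge1/2$, and $\ell\le1$, condition (12) holds as soon as $n>8p\ln2p$. Within this class, the number of epochs needed to guarantee that every input is categorized is therefore of order at most $p\log p$, and of order at least $p$ for arbitrarily large $p$. Whether the logarithm is necessary is not settled here. The lower bound is a worst-case result: its constants are not optimized, and its networks have at least exponentially many neurons in $p$.

## REFERENCES

AMEMIYA, I., & ANDO, T. (1965). Convergence of random products of contractions in Hilbert space. *Acta Scientiarum Mathematicarum (Szeged)*, **26**, 239–244.

ANDERSON, J. A., SILVERSTEIN, J. W., RITZ, S. A., & JONES, R. S. (1977). Distinctive features, categorical perception, and probability learning: Some applications of a neural model. *Psychological Review*, **84**, 413–451.

DI MARCO, M., FORTI, M., & TESI, A. (2000). On robustness of complete stability for a class of cellular neural networks. *IEEE International Symposium on Circuits and Systems*, 141–144.

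DUPUIS, P., & ISHII, H. (1991). On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stochastics and Stochastics Reports*, **35**, 31–62.

GOLDEN, R. M. (1986). The "Brain-State-in-a-Box" neural model is a gradient descent algorithm. *Journal of Mathematical Psychology*, **30**, 73–80.

GREENBERG, H. J. (1988). Equilibria of the brain-state-in-a-box (BSB) neural model. *Neural Networks*, **1**, 323–324.

HUI, S., & ŻAK, S. H. (1992). Dynamical analysis of the brain-state-in-a-box (BSB) neural models. *IEEE Transactions on Neural Networks*, **3**, 86–94.

OSWALD, P. (1994). On the convergence rate of SOR: A worst case estimate. *Computing*, **52**, 245–255.

XU, Z.-B., HU, G.-Q., & KWONG, C.-P. (1996). Asymmetric Hopfield-type networks: Theory and applications. *Neural Networks*, **9**, 483–501.

ZHANG, K. (1996). Representation of spatial orientation by the intrinsic dynamics of the head-direction cell ensemble: A theory. *Journal of Neuroscience*, **16**, 2112–2126.
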